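\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\hL}{\hat\Lambda}
\newcommand{\one}{\mathbf 1}

\begin{document}
\begin{frontmatter}

\title{Efficiency and Outlier Tolerance of Monotone Minimum Density Power Divergence Estimation in Panel Count Data with Non-Separated Inspections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We estimate the mean function of a recurrent event from the panel counts of $m$ subjects by minimizing the interval-wise density power divergence over all nondecreasing functions below a known bound. The frailty is gamma with known variance, the inspection times have a positive Lipschitz joint density, and the intensity has bounded variation and is bounded away from zero. For every deterministic sequence of tuning parameters $\gamma\in[0,1]$, we prove a Chernoff limit law at interior continuity points of the intensity. The efficiency relative to $\gamma=0$ is $\tanh(x)/x+o(1)$, where $x=\gamma\log m/6$. Hence every fixed $\gamma>0$ has efficiency zero. The limit law withstands $o(m^{\gamma/3})$ outlying subjects, and this order is sharp. For fixed $\gamma>0$ and a polynomially small outlier fraction $\epsilon$, the worst-case error has exact order $m^{-1/3}+\epsilon^{1/(3-\gamma)}$. We also find the pointwise minimax rate under $m^\beta$ outliers. It is $(m\log m)^{-1/3}$ for $0\le\beta<1/3$ and $m^{-(1-\beta)/2}$ for $1/3\le\beta<1$. The choice $\gamma=1$ attains the second rate. For $0<\beta<1/3$, no deterministic tuning attains the first, but a Poisson likelihood that discards short intervals and very large counts does, with efficiency $1-3\beta$.
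\end{abstract}

\begin{highlights}
\item Derives one limit law for all tuning parameters in $[0,1]$, including zero.
\item Gives the efficiency of the divergence estimator in closed form.
\item Determines the order of the number of outliers that it tolerates.
\item Finds the minimax rate under $m^\beta$ outliers, and estimators attaining it.
\end{highlights}

\end{frontmatter}

\section{Introduction}

In a panel count study, each subject is inspected a few times, and only the number of events between consecutive inspections is recorded \cite{SZ}. The main object of inference is the mean function of the event process. If no parametric form is assumed, this function is restricted only by inequalities, namely that its increments are nonnegative.

Sun and Kalbfleisch \cite{SK} estimated the mean function by isotonic regression. Wellner and Zhang \cite{WZ00} derived the pointwise limit law of that estimator and studied the nonparametric maximum likelihood estimator. For the latter, their limit law concerns a one-step ``toy'' version started at the truth. Global cube-root rates for separated inspections, whose gaps are bounded below, appear in \cite{WZ07}. In the related problem of interval censoring, Groeneboom \cite{G96} obtained the limit law in the separated case. For non-separated inspections, Groeneboom and Wellner \cite{GW} conjectured a limit at rate $(m\log m)^{-1/3}$, and Birg\'e \cite{Birge} reached that rate with a histogram. Groeneboom \cite{G25} reviews this problem and sketches a cube-root limit for a least squares estimator. None of these results allows outliers.

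The density power divergence of Basu et al.\ \cite{Basu} replaces the likelihood by a criterion with a tuning parameter $\gamma$. In regular parametric models, a small fixed $\gamma>0$ gives robustness at a small loss of efficiency, and several rules for choosing $\gamma$ have been proposed \cite{WJ,Basak,SY}. Goswami and Mondal \cite{GM} brought this method to panel counts. They considered power-law mean functions, an exponential frailty, fixed inspections and finitely many inequality constraints, and they examined the balance between robustness and efficiency numerically. Their work raises the question of what this balance is when the inequalities are the only restriction on the mean function.

We answer this question for non-separated inspections, and the answer differs from the parametric one. Each dyadic range of interval lengths between $m^{-1/3}$ and $1$ carries about the same information on the mean function at a point. An event in a short interval is improbable, so the divergence downweights it and loses the information in the short ranges. At the same time, an outlier that reports an event in a short interval has a very large influence. We prove three results.
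\begin{enumerate}
\item For every deterministic sequence $\gamma\in[0,1]$, the estimator has a Chernoff limit. Its efficiency is $\tanh(x)/x+o(1)$, with $x=\gamma\log m/6$.
\item The number of outliers that it tolerates is of order $m^{\gamma/3}=e^{2x}$. If the efficiency stays positive, then any diverging number of outliers can inflate the error by a diverging factor.
\item Most of this loss is avoidable. A trimmed likelihood tolerates $m^\beta$ outliers, $\beta<1/3$, with efficiency $1-3\beta$. A minimax bound shows that the factor $1-3\beta$ is necessary up to a constant. For $1/3\le\beta<1$, the choice $\gamma=1$ is rate optimal.
\end{enumerate}

The results concern one event type and a fixed interior time point, under conditions (R1)--(R4) below. We sum the divergence over inspection intervals, as in composite divergence methods \cite{GAB}, whereas \cite{GM} use the joint law of a subject's counts.

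The proofs follow Groeneboom's strategy of controlling off-diagonal terms through smooth functionals \cite{G96,GG}, and they end with a cube-root argmax argument \cite{KP}. Here the criterion is nonconvex, its score is singular, and the bounds must be uniform in $\gamma$. We handle the singularity and the outliers together by averaging the optimality conditions over the levels of the estimator. We handle the off-diagonal terms by a variation bound for a killed random walk.

Section~\ref{s2} describes the model and Section~\ref{s3} the criterion. Section~\ref{s4} defines the restricted estimator and states its asymptotic properties. Section~\ref{s5} treats tuning and minimax optimality, and Section~\ref{s6} concludes. The proofs are in the appendices.

\section{Model Description}\label{s2}

A subject has a frailty $Z\ge0$ with mean one. Given $Z$, its events form a Poisson process with mean function $Z\Lambda_0$, where $\Lambda_0(0)=0$. The subject is inspected at times $\tau_1<\dots<\tau_k$ in $I=[a,b]$, independently of $Z$ and of the events. Here $k\ge2$ and $0<a<b\le1$ are fixed. Put $\tau_0=0$, and let $N_l$ be the count in $(\tau_{l-1},\tau_l]$.

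We call $(s,t,n)=(\tau_{l-1},\tau_l,N_l)$ a \emph{record}, and $d=t-s$ its length. For a function $\varphi$ with $\varphi(0)=0$, write $\Delta\varphi=\varphi(t)-\varphi(s)$. The true mean of a record is $\mu=\Delta\Lambda_0$.

The sample consists of $m$ subjects, of which at most $o_m$ are outliers. The others, called clean, are independent copies of the subject above. The set of outlier indices is independent of the clean data. The outliers' $k$ inspection times in $I$ and their counts are arbitrary, and may depend on the clean data. The target is $\Lambda_0(t_0)$ for a fixed $t_0\in(a,b)$.

If $Z$ is gamma with variance $\alpha\ge0$, a count with mean $y$ has mass function and score
\[
f_y(n)=\frac{y^n\prod_{j<n}(1+j\alpha)}{n!\,(1+\alpha y)^{n+1/\alpha}},\qquad
u_y(n)=\frac{n-y}{y(1+\alpha y)}.
\]
The value $\alpha=0$ means $Z=1$ and the Poisson law. The value $\alpha=1$ gives the exponential frailty of \cite{GM}.

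\section{Minimum Density Power Divergence Criterion}\label{s3}

For $0<\gamma\le1$, the divergence loss of a count $n$ at mean $y$ is
\[
\rho(n,y)=\frac1{1+\gamma}\sum_{j\ge0}f_y(j)^{1+\gamma}-\frac{f_y(n)^\gamma-1}{\gamma}.
\]
For $\gamma=0$ we take the limit $1-\log f_y(n)$. The derivative in $y$ and the curvature at the model are
\[
\psi(n,y)=\sum_ju_y(j)f_y(j)^{1+\gamma}-u_y(n)f_y(n)^\gamma,\qquad
J(y)=\sum_ju_y(j)^2f_y(j)^{1+\gamma}.
\]
At $y=0$, $\psi$ denotes the right derivative, which may be $-\infty$.

\section{Restricted Minimum Density Power Divergence Estimator}\label{s4}

Fix $M<\infty$. The estimator $\hL_\gamma$ is any minimizer of
\begin{equation}\label{crit}
\sum_{\text{records}}\rho(n,\Delta\Lambda)
\end{equation}
over nondecreasing $\Lambda:[0,b]\to[0,M]$ with $\Lambda(0)=0$. A minimizer exists by lower semicontinuity. We take it to be a right-continuous step function with jumps at observed inspection times. For $\gamma=\alpha=0$, it is the maximum likelihood estimator of \cite{WZ00} subject to $\Lambda\le M$.

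\subsection{Optimality Conditions}

Write $\hL=\hL_\gamma$ and $\hat y=\Delta\hL$. Say that a record \emph{straddles} $x$ if $s<x\le t$, and put
\[
F(x)=\frac1m\sum_{\text{records straddling }x}\psi(n,\hat y).
\]
Moving a small part of a jump of $\hL$ to another point preserves the constraints. Therefore
\begin{equation}\label{kkt}
F(x)\le F(x')\qquad\text{for every jump point $x$ and every $x'\in I$.}
\end{equation}
For a level $v\in(0,\hL(b)]$, the point $x(v)=\min\{t:\hL(t)\ge v\}$ is a jump point. A record straddles $x(v)$ exactly when $\hL(s)<v\le\hL(t)$. It therefore does so for a set of levels of length $\hat y$.

\subsection{Asymptotic Properties}

We use the following conditions.
\begin{itemize}
\item[\textbf{(R1)}] $(\tau_1,\dots,\tau_k)$ has a strictly positive Lipschitz density on the closed simplex $\{a\le t_1\le\dots\le t_k\le b\}$.
\item[\textbf{(R2)}] $\Lambda_0$ belongs to the class $\mathcal F$ defined, for a fixed $c_0\in(0,1)$, as follows. We have $\Lambda_0(a)\ge c_0$ and $\Lambda_0(b)\le M-c_0$. On $I$, $\Lambda_0$ has a density $\lambda$ with values in $[c_0,1/c_0]$ and total variation at most $1/c_0$.
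\item[\textbf{(R3)}] $Z$ is gamma with the variance $\alpha\ge0$ used in $\rho$.
\item[\textbf{(R4)}] $o_m\le m^\beta$ for a fixed $\beta\in[0,1)$.
\end{itemize}

Let $p_l$ be the density of $\tau_l$. Let $g$ be the sum over $l\ge2$ of the densities of $(\tau_{l-1},\tau_l)$, extended symmetrically to $I^2$. Let $\psi_l$ and $J_l$ be the values of $\psi(n,\mu)$ and $J(\mu)$ for the $l$th record if its length exceeds $m^{-1/3}$. Set both to zero otherwise, and also for $l=k+1$. Define
\begin{align*}
\mathcal J_m&=\sum_{l=1}^kp_l(t_0)\,E[J_l+J_{l+1}\mid\tau_l=t_0],\\
\mathcal K_m&=\sum_{l=1}^kp_l(t_0)\,E[(\psi_l-\psi_{l+1})^2\mid\tau_l=t_0],
\end{align*}
and $\mathcal I_m(\gamma)=\mathcal J_m^2/\mathcal K_m$. Finally, put
\[
L=\min(\log m,1/\gamma),\qquad h=(mL)^{-1/3},\qquad B_m=o_m\,m^{-\gamma/3}.
\]
Let $\mathbb C=\arg\max_u\{\mathbb B(u)-u^2\}$ be Chernoff's variable, where $\mathbb B$ is a two-sided standard Brownian motion.

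\begin{theorem}\label{T1}
Assume (R1)--(R4), and let $\gamma=\gamma_m\in[0,1]$ be any deterministic sequence.
\begin{itemize}
\item[a)] If $B_m\to0$ and $\lambda$ is continuous at $t_0$, then $\mathcal I_m(\gamma)\asymp L$ and, whatever the outliers,
\[
\Big(\frac{m\,\mathcal I_m(\gamma)}{4\lambda(t_0)}\Big)^{1/3}\big(\hL_\gamma(t_0)-\Lambda_0(t_0)\big)\xrightarrow{\ d\ }\mathbb C .
\]
\item[b)] If $o_m=0$, or if $\gamma\log m$ is bounded away from zero, then
\[
\hL_\gamma(t_0)-\Lambda_0(t_0)=O_P\big(h(1+B_m)^{1/(3-\gamma)}\big),
\]
uniformly over $\Lambda_0\in\mathcal F$ and over the outliers.
\item[c)] If $B_m\to\infty$, there are $o_m$ deterministic outliers, each reporting a single event, for which
\[
\lim_{\theta\downarrow0}\liminf_{m\to\infty}P\big(\hL_\gamma(t_0)-\Lambda_0(t_0)>\theta hB_m^{1/(3-\gamma)}\big)=1 .
\]
\end{itemize}
\end{theorem}

The proof is in \ref{aC}. For fixed $\gamma>0$ and $\epsilon=o_m/m$, the three parts show that the worst-case error has exact order $m^{-1/3}+\epsilon^{1/(3-\gamma)}$.

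\section{Optimal Tuning Parameter}\label{s5}

By Theorem~\ref{T1}(a), all tunings have the same limit law up to scale. It is therefore natural to measure efficiency by the ratio $\mathcal I_m(\gamma)/\mathcal I_m(0)$.

\begin{corollary}\label{C2}
Assume (R1)--(R3), with $\lambda$ continuous at $t_0$. Put $x_m=\gamma_m\log m/6$, and read $\tanh(0)/0$ as $1$. If $\gamma_m\to0$, then
\[
\mathcal I_m(\gamma_m)\sim\frac{2g(t_0,t_0)\log m}{3\lambda(t_0)}\cdot\frac{\tanh x_m}{x_m}.
\]
For every sequence $\gamma_m\in[0,1]$, the efficiency is $\tanh(x_m)/x_m+o(1)$.
\end{corollary}

At $\gamma=0$ the scale of the limit is $\{6\lambda(t_0)^2/(g(t_0,t_0)\,m\log m)\}^{1/3}$. This has the form conjectured in \cite{GW} for interval censoring.

The outlier threshold $m^{\gamma/3}$ equals $e^{2x_m}$, so one number governs both efficiency and robustness. For example, a threshold of $100$ corresponds to a limiting efficiency of about $0.43$. A threshold that tends to infinity, however slowly, corresponds to efficiency zero.

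A different estimator does better. Fix $\beta\in[0,1/3)$ and put $\zeta=m^{\beta-1/3}\log^2m$. Let $\tilde\Lambda_\beta$ minimize \eqref{crit} with the Poisson loss ($\gamma=\alpha=0$), using only the records with $d>\zeta$ and $n\le\log^2m$. This estimator does not require the frailty law to be known.

\begin{theorem}\label{T3}
Assume (R1), (R2) and $o_m\le m^\beta$, with $0\le\beta<1/3$. Let $Z$ have any law with mean one and $Ee^{cZ}<\infty$ for some $c>0$. Then $\tilde\Lambda_\beta(t_0)-\Lambda_0(t_0)=O_P((m\log m)^{-1/3})$, uniformly over $\mathcal F$ and over the outliers. If $\lambda$ is continuous at $t_0$, then, whatever the outliers,
\[
\Big(\frac{(1-3\beta)\,g(t_0,t_0)\,m\log m}{6\lambda(t_0)^2}\Big)^{1/3}\big(\tilde\Lambda_\beta(t_0)-\Lambda_0(t_0)\big)\xrightarrow{\ d\ }\mathbb C .
\]
\end{theorem}

\begin{theorem}\label{T4}
Assume (R1), and let $Z$ have any known law with mean one. Suppose that some function that is linear on $I$ satisfies the inequalities in (R2) strictly. Let $o_m=\lfloor m^\beta\rfloor$ and
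\[
r_m=\begin{cases}\{(1-3\beta)\,m\log m\}^{-1/3},&0\le\beta<1/3,\\ m^{-(1-\beta)/2},&1/3\le\beta<1.\end{cases}
\]
There is a constant $c>0$, not depending on $\beta$, such that
\[
\liminf_{m\to\infty}\ \inf_{T}\ \sup_{\Lambda_0\in\mathcal F,\ \mathrm{outliers}}P\big(|T-\Lambda_0(t_0)|\ge c\,r_m\big)\ge\tfrac14 ,
\]
where the infimum is over all estimators $T$.
\end{theorem}

The proofs are in \ref{aC} and \ref{aD}. When the assumptions of Theorems~\ref{T1} and \ref{T4} both hold, $r_m$ is thus the minimax rate.

For $\beta\ge1/3$, this rate is attained by $\gamma=1$ and, by Theorem~\ref{T1}(c), by no other fixed $\gamma\in[0,1]$. The order $\epsilon^{1/2}$ is the one found for Lipschitz density estimation under contamination in \cite{LG}.

For $0<\beta<1/3$, the rate is attained by $\tilde\Lambda_\beta$ but by no deterministic sequence $\gamma_m$. Along a subsequence where $\gamma_m$ has a positive limit, the error on clean data has order $m^{-1/3}$. Along a subsequence where $\gamma_m\to0$, Theorem~\ref{T1}(c) gives a larger order.

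\section{Conclusion}\label{s6}

Under monotonicity constraints and non-separated inspections, the interval-wise density power divergence retains positive efficiency only when $\gamma=O(1/\log m)$. In that range, it does not withstand a diverging number of outliers. Trimming by interval length gives the minimax rate under $m^\beta$ outliers for $\beta<1/3$, and $\gamma=1$ gives it for $1/3\le\beta<1$.

The efficiency formulas are first-order statements on a logarithmic scale, and we have not assessed their accuracy in finite samples. Data-driven tuning, adaptation to $\beta$, the joint divergence and order constraints between event types are not covered.

\appendix

\section{Preliminary Lemmas}\label{aA}

We treat three cases together:
\begin{itemize}
\item[(i)] $\hL_\gamma$, with $o_m=0$ or with $\gamma\log m$ bounded away from zero;
\item[(ii)] $\hL_\gamma$, with any $\gamma$ and with $o_m$ outliers that have counts $(0,\dots,0,1)$, last inspections $t_0-1/m$ and $t_0$, and fixed earlier inspections;
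\item[(iii)] $\tilde\Lambda_\beta$, for which $\gamma=0$.
\end{itemize}
After passing to subsequences, the hypothesis $B_m\to0$ falls under case (i). In each case we write $\hL$ for the estimator and $e=\hL-\Lambda_0$. We put $\zeta=0$ in cases (i) and (ii). All sums and integrals over records are restricted to those used by the estimator.

The number of clean subjects is $m(1+o(1))$. We may therefore let $m$ denote this number and regard the outliers as additional subjects. Let $\nu_m$ give mass $1/m$ to each clean record, and let $\nu=E\nu_m$. Put $\ell=\log m$, $\epsilon=o_m/m$ and
\[
\omega=(\epsilon/L)^{1/(3-\gamma)}\ \text{ in cases (i), (ii)},\qquad
\omega=\{\epsilon\ell^2/(\zeta L)\}^{1/2}\ \text{ in case (iii)}.
\]
Since $L^\gamma\asymp1$, we have $\omega/h\asymp B_m^{1/(3-\gamma)}$ in cases (i) and (ii). In case (iii), $\omega=o(h)$. In all cases $\epsilon\le CL\omega^2$ and $\omega+\zeta\le m^{-c}$.

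The constants $c,C$ do not depend on $m$, $\gamma$, $\Lambda_0\in\mathcal F$ or the outliers. \emph{We write $X\lesssim Y$ for $|X|\le C\ell^CY$.} For $1/m\le r\le m^{-c}$,
\begin{equation}\label{Lr}
\int_r^1u^{\gamma-1}du\asymp\int_r^1u^{2\gamma-1}du\asymp L,\qquad r^\gamma\le CL/\ell .
\end{equation}

By (R1), $g$ and $p_1$ are Lipschitz. Let $I_0$ be the middle third of $I$. Then $p_1\ge c$ on $I_0$, and $g\ge c$ on $I\times I_0$ and near the diagonal.

We use the following facts from \cite{VW}.
\begin{itemize}
\item[(E1)] Uniformly bounded monotone functions have $L_2$ bracketing entropy at most $C/u$ at radius $u$ (Theorem 2.7.5).
\item[(E2)] If a class is bounded by $b_0$, has $L_2$ radius $u$ and has bracketing integral $\mathcal H$ up to $u$, the expected supremum of its empirical process is at most $C\mathcal H\{1+b_0\mathcal H/(u^2\sqrt m)\}$ (Lemma 3.4.2).
\item[(E3)] For classes with bounded uniform entropy integrals, that expectation is at most $C$ times the $L_2$ norm of the envelope (Theorem 2.14.1). A sequence of such classes obeys a functional central limit theorem if the envelopes are bounded in $L_2$ and satisfy Lindeberg's condition, the increments are $L_2$ equicontinuous on a totally bounded index set, and the covariances converge (Theorem 2.11.22).
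\item[(E4)] If processes converge weakly on compact sets to a continuous process with a unique maximizer, then tight near-maximizers converge in law to that maximizer (Theorem 3.2.2).
\end{itemize}

\begin{lemma}\label{loss}
For $y,\mu\in(0,M]$, $n\ge1$ and $j=0,1,2$,
\[
|\partial_y^j\psi(0,y)|\le Cy^{\gamma-j},\qquad|\partial_y^j\psi(n,y)|\le Cn^{j+1}y^{\gamma-1-j}.
\]
Also $\psi(n,y)\le C_0y^\gamma$ for all $n\ge0$, and $\psi(1,y)\le-cy^{\gamma-1}$ for $y\le c$. Further, $J(\mu)\asymp\mu^{\gamma-1}$ and $|J'(\mu)|\le C\mu^{\gamma-2}$. If $N$ is a clean count with mean $\mu$, then
\begin{align}
E\{\rho(N,y)-\rho(N,\mu)\}&\ge c(y-\mu)^2(y+\mu)^{\gamma-1},\label{curv}\\
E\psi(N,y)&=J(\mu)(y-\mu)+O\big((y-\mu)^2/\mu^2\big)\quad\text{for }y\ge c\mu.\label{lin}
\end{align}
\end{lemma}

\begin{proof}
For $n\ge1$ we have $f_y(n)\le\min\{(Cy)^n,Cy\varrho^n\}$ with a constant $\varrho<1$, and $|\partial_y^ju_y(n)|\le Cny^{-1-j}$. In $\psi(0,y)$, the terms with count zero combine to $u_y(0)f_y(0)^\gamma(f_y(0)-1)$, which is smooth and vanishes at $y=0$. Termwise differentiation gives the derivative bounds and the upper bounds on $J$ and $J'$.

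The upper bound on $\psi$ follows from $u_y\ge-1$ and $u_y(0)<0$. For small $y$, the terms with count one give the bound on $\psi(1,y)$ and the lower bound on $J$. For other $y$, the term with count zero bounds $J$ below.

The left side of \eqref{curv} is a sum of Bregman divergences whose generator has second derivative $p^{\gamma-1}$. It is therefore at least
\[
\tfrac12\sum_n(f_y(n)-f_\mu(n))^2\max(f_y(n),f_\mu(n))^{\gamma-1}.
\]
Use the term $n=1$ if $y+\mu$ is small, and the term $n=0$ otherwise.

The function $E\psi(N,y)=\sum u_yf_y^\gamma(f_y-f_\mu)$ vanishes at $y=\mu$ and has derivative $J(\mu)$ there. Taylor's formula gives \eqref{lin}. In case (iii), both expectations depend only on $EN$, so they equal their Poisson values.
\end{proof}

A \emph{box} is a set of records defined by restricting each of $s,t,d,n$ to an interval. For an interval $W\subset I$, define the score at the truth by
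\[
U_r(W)=\nu_m[\psi(n,\mu)\,\Delta\one_W;\ d>r].
\]

\begin{lemma}\label{conc}
Fix $c>0$. With probability tending to one, the following statements hold.
\begin{itemize}
\item[a)] Every clean record has $d>m^{-2}$ and $n\le C\ell$. Those with $d\le m^{-c/2}$ have $n\le C$.
\item[b)] Every box $E$ satisfies $|(\nu_m-\nu)E|\le C(\sqrt{\nu(E)\ell/m}+\ell/m)$.
\item[c)] For all $W$ and all $r\in[1/m,m^{-c}]$, $|U_r(W)|\le C\{\sqrt{|W|L\ell/m}+\ell/(mr)\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Counts have a uniform exponential moment, and $P(N\ge j)\le C_j\mu^j$. Lengths have bounded densities. This gives (a). We choose the constants so that the excluded counts have probability $O(m^{-20})$. Their contribution to the expectations below is $O(m^{-2})$ and is ignored.

For (b), apply Bernstein's inequality over subjects to the polynomially many boxes whose time endpoints lie on a grid of mesh $1/m$. Each box lies between two grid boxes whose $\nu$-measures differ by $O(1/m)$.

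For (c), each subject's contribution is centred and has variance at most $C|W|L$, by Lemma~\ref{loss} and \eqref{Lr}. For the counts allowed in (a), it is bounded by $C/r$. Apply Bernstein's inequality with $W$ and $r$ on the grid. By (b), rounding to the grid affects only $O(\ell)$ records.
\end{proof}

\begin{lemma}\label{block}
The following holds on the event of Lemma~\ref{conc}. Let $A,B$ be intervals with $A$ to the left of $B$. We allow $A=\{0\}$, and then put $|A|=1$. Let $E$ be the set of records with $s\in A$, $t\in B$ and length in a subinterval of $(d_0,2d_0]$, where $d_0\ge1/m$. If $\Lambda$ is nondecreasing with values in $[0,M]$, and $\Delta\Lambda\ge cd_0$ on $E$, then
\begin{equation}\label{blk}
(\nu_m-\nu)[\psi(n,\Delta\Lambda);E]\lesssim\sqrt{\frac{|A||B|}{d_0m}}+\frac1{d_0m}.
\end{equation}
Suppose also that $A$ and $B$ have diameter at most $\eta\le d_0$, and that $|\Lambda-\Lambda_0|\le\eta$ on $A\cup B$. Then the bound for $\psi(n,\Delta\Lambda)-\psi(n,\mu)$ is smaller by the factor $\eta/d_0$.
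\end{lemma}

\begin{proof}
Fix $n\le C\ell$. Let $G=\psi(n,\cdot)$ on $[cd_0,M]$, extended to the left by its tangent. Write $\Delta\Lambda=y_0+y_1(s)+y_2(t)$, where $y_0=\inf_B\Lambda-\sup_A\Lambda$ and $y_1,y_2\ge0$ are monotone. Then
\begin{align*}
G(\Delta\Lambda)=G(y_0)&+\int_0^\infty G'(y_0+z)\big(\one\{y_1>z\}+\one\{y_2>z\}\big)dz\\
&+\int_0^\infty\!\!\int_0^\infty G''(y_0+z+z')\,\one\{y_1>z,\ y_2>z'\}\,dz\,dz' .
\end{align*}
This is a signed mixture of indicators of boxes. For $n\ge1$, its total mass is $\lesssim1/d_0$, and the boxes have $\nu$-measure at most $C|A||B|d_0$. For $n=0$, the corresponding bounds are $\lesssim1$ and $C|A||B|$. Lemma~\ref{conc}(b) gives \eqref{blk}.

Under the additional assumption, $y_1,y_2=O(\eta)$, and the values of $y_0$ for $\Lambda$ and $\Lambda_0$ differ by $O(\eta)$. The difference of the two mixtures therefore has mass $\lesssim\eta/d_0^2$ for $n\ge1$, and $\lesssim\eta/d_0$ for $n=0$.
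\end{proof}

\begin{lemma}\label{L2}
With probability tending to one, $\|e\|_2\lesssim h+\omega$, where $\|\cdot\|_2$ is the norm of $L_2(I)$.
\end{lemma}

\begin{proof}
For a small constant $\theta>0$, put
\[
\tilde\rho(n,y)=\rho(n,y\vee\theta\mu)-C_0\mu^\gamma(\theta\mu-y)_+-\rho(n,\mu).
\]
Since $\psi\le C_0y^\gamma$, we have $\tilde\rho(n,y)\le\rho(n,y)-\rho(n,\mu)$. By \eqref{curv}, $E\tilde\rho(N,y)\ge c(y-\mu)^2$ if $\theta$ is small enough.

Restrict to records with $d>m^{-2}$ and $n\le C\ell$. The lower bound on $p_1$ controls $\Lambda-\Lambda_0$ on $I_0$, and the lower bound on $g$ over $I\times I_0$ then controls it on $I$. Thus
\[
\nu\tilde\rho(n,\Delta\Lambda)\ge c\|\Lambda-\Lambda_0\|_2^2-O(m^{-2}).
\]

On these records $\tilde\rho\lesssim1$. It is Lipschitz in $y$ with constant $C(1+n/d)$, whose conditional second moment is at most $C/d$. Hence $L_2$ distances and bracket widths for the losses are at most $C\sqrt\ell$ times those for $\Lambda$. By (E1) and (E2),
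\[
E\sup_{\|\Lambda-\Lambda_0\|_2\le u}|(\nu_m-\nu)\tilde\rho(n,\Delta\Lambda)|\lesssim\sqrt{u/m}+1/(um).
\]

Each outlying record has $\{\rho(n,\mu)-\rho(n,\hat y)\}_+\lesssim1$. In case (i) this holds because the range of $\rho$ has length at most $1+1/\gamma$. In the other cases it follows from Lemma~\ref{loss}, since $n\le\ell^2$ and $\mu\ge c/m$. Comparing $\hL$ with $\Lambda_0$ in \eqref{crit} gives $\nu_m\tilde\rho(n,\hat y)\le C\ell^C\omega^2$. Markov's inequality on dyadic shells in $u$ completes the proof.
\end{proof}

\section{Localization}\label{aB}

This appendix is deterministic on the event of Lemmas~\ref{conc} and \ref{L2}, with $c$ small and $m$ large. For a large constant $K$, put
\[
\eta_0=K(h\ell^{1/3}+\omega)\ge m^{-1/3},\qquad C_1=8/c_0 .
\]
Let $S_r(x)$ be $1/m$ times the sum of $|\psi(n,\hat y)|$ over the records that straddle $x$ and are either outlying or of length at most $r$. Define $S_r^+(x)$ in the same way, with the positive part of $\psi$. By \eqref{kkt}, for every jump point $x$ and every $x'$,
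\begin{equation}\label{kkt2}
\nu_m[\psi(n,\hat y)\,\Delta\one_{[x,x')};\ d>r]\le S_r(x)+S_r^+(x').
\end{equation}
Intervals and integrals are oriented, so that $\one_{[x,x')}=-\one_{[x',x)}$ if $x'<x$.

\begin{lemma}\label{short}
Let $\eta_0\le\eta\le m^{-c}$ and $r=C_1\eta$. Suppose that $|e|\le2\eta$ on an interval, and call a point of it central if its distance from the ends exceeds $r+\zeta$. Put $\Xi=L\eta^2(1/\ell+1/K^2)$.
\begin{itemize}
\item[a)] $S_r^+(x)\le C\Xi$ at every central point $x$.
\item[b)] Let $V$ be an interval of levels of length $z\in[\eta/4,\eta]$, with all $x(v)$ central. Then the average of $S_r(x(v))$ over $V$ is at most $C\Xi$.
\item[c)] The outliers contribute at most $CL\omega^2$ to that average. This remains true for all positive $z\in[\omega,\eta]$ in cases (i) and (ii), and also in case (iii) if $r\le\zeta$.
\end{itemize}
\end{lemma}

\begin{proof}
A record contributes at most $m^{-1}|\psi(n,\hat y)|\min(1,\hat y/z)$ to the average.

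Consider first the outliers. In cases (i) and (ii) we claim that
\[
|\psi(n,y)|\min(1,y/z)\le Cz^{\gamma-1}.
\]
In case (ii) this follows from Lemma~\ref{loss}. In case (i), $|\psi(n,y)|\le C+Cnf_y(n)^\gamma/y$. If $y\le\sqrt z$, then $(Cy)^\gamma$ is bounded away from one, so $f_y(n)\le(Cy)^n$ gives $|\psi|\le Cy^{\gamma-1}$. If $y>\sqrt z$, then $f_y(n)\le Cy\varrho^n$ gives $|\psi|\le Cz^{(\gamma-1)/2}/\gamma\le Cz^{\gamma-1}$. This proves the claim, and $\epsilon z^{\gamma-1}\le L\omega^2$ for $z\ge\omega$.

In case (iii), $|\psi|\le1+\ell^2/\hat y$. If $r\le\zeta$, then $\hat y\ge c_0\zeta/2$. Otherwise $z\ge\eta/4\ge c\zeta$. Either way, the contribution is at most $C\epsilon\ell^2/\zeta=CL\omega^2$. This proves (c).

The relevant clean records lie in an interval of length $O(\eta)$, and they have $\hat y\le C\eta$ and $n\le C$. Their $\nu_m$-mass is at most $C(\eta^2+\ell/m)$. The mass of those with $n\ge1$ is at most $C(\eta^3+\ell/m)$. By Lemma~\ref{loss}, they contribute at most $C\{\eta^{2+\gamma}+\ell/(m\eta)\}$ to the average. Part (b) now follows from \eqref{Lr} and $\ell/m\le L\eta^3/K^3$. Part (a) follows from the same counts and the bound $\psi\le C_0y^\gamma$.
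\end{proof}

Let $D(t)$ be the distance from $t$ to $\{a,b\}$, and let $I_\xi=\{t\in I:D(t)\ge\xi\}$ for $\xi>0$. For a constant $q\ge1$ chosen below, put
\[
\Theta=\max\Big\{\eta_0,\ \sup_{t\in I}|e(t)|D(t)^q\Big\}.
\]
For the next three lemmas, fix $t_*\in(a,b)$, put $D=D(t_*)$ and $\delta=\Theta D^{-q}$, and assume that
\begin{equation}\label{size}
\delta+\zeta\le m^{-c}D .
\end{equation}
With constants $A_1,A_2>0$ chosen below, set
\[
\xi=D\ell^{-A_1},\qquad\eta=\Theta\xi^{-q}=\delta\ell^{qA_1},\qquad R=\eta\ell^{A_2}.
\]
Then $|e|\le\eta$ on $I_\xi$, $\|e\|_2\lesssim\eta_0\le\eta\sqrt\xi$, and $R+\zeta=o(\xi)$. The powers of $\ell$ hidden in $\lesssim$ do not depend on $A_1$ or $A_2$.

Every record with $d>C_1\eta$ and an endpoint in $I_{2\xi}$ has $\hat y\ge cd$. This is immediate if the other endpoint is in $I_\xi\cup\{0\}$. Otherwise it follows by applying monotonicity to the part of the record inside $I_\xi$.

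For a threshold $r$ and $s,t\in I$, define
\begin{align*}
Q_r(t,s)&=g(t,s)\,J(|\Lambda_0(t)-\Lambda_0(s)|)\,\one\{|t-s|>r\vee\zeta\},\\
\kappa_r(t)&=\int_IQ_r(t,s)\,ds+p_1(t)J(\Lambda_0(t)).
\end{align*}
Then $\kappa_r\asymp L$ for $1/m\le r\le m^{-c}$, and
\begin{equation}\label{form}
\nu[J(\mu)\,\Delta e\,\Delta\varphi;\ d>r]=\int_I\varphi(t)\Big\{\kappa_r(t)e(t)-\int_IQ_r(t,s)e(s)\,ds\Big\}dt .
\end{equation}
Let $\mathcal E(e,\varphi)$ denote this symmetric form for $r=C_1\eta$. For that threshold, write simply $Q$ and $\kappa$.

\begin{lemma}\label{weak}
For every interval $W\subset I_{3\xi}$, $\mathcal E(e,\one_W)\lesssim\sqrt{|W|/m}+\eta^2$.
\end{lemma}

\begin{proof}
By Lemma~\ref{short}(b), there are jump points $x,x'$ within $O(\eta)$ of the ends of $W$ at which $S_{C_1\eta}\lesssim\eta^2$. On $I_{2\xi}$, the expression in braces in \eqref{form} is $\lesssim\eta+\|e\|_2/\sqrt\xi\lesssim\eta$. Replacing $W$ by $W'=[x,x')$ therefore changes $\mathcal E$ by $\lesssim\eta^2$.

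Applying \eqref{kkt2} in both directions gives
\[
\nu_m[\psi(n,\hat y)\Delta\one_{W'};\ d>C_1\eta]\lesssim\eta^2 .
\]
For each dyadic length $d_0$, the records with exactly one endpoint in $W'$ form at most three blocks as in Lemma~\ref{block}, each with $|A||B|\le C|W'|d_0$. We may thus replace $\nu_m$ by $\nu$ at a cost
\[
\lesssim\sqrt{|W'|/m}+1/(m\eta)\lesssim\sqrt{|W|/m}+\eta^2.
\]

By \eqref{lin}, the resulting expectation differs from $\mathcal E(e,\one_{W'})$ by at most a constant times the $\nu$-integral of $(\Delta e)^2/d^2$ over these records. All of them straddle $x$ or $x'$. Those with both endpoints in $I_\xi\cup\{0\}$ contribute at most $C\ell\eta^2$. The others contribute at most $C(\eta^2+\|e\|_2^2/\xi)\lesssim\eta^2$.
\end{proof}

The next lemma shows that the off-diagonal term in \eqref{form} is negligible.

\begin{lemma}\label{off}
For $|t-t_*|\le D/2$,
\[
\int_IQ_R(t,s)e(s)\,ds\lesssim(mR)^{-1/2}+\eta^2/R+\eta_0\sqrt\xi/D .
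\]
\end{lemma}

\begin{proof}
Let $\Pi\varphi(s)=\kappa(s)^{-1}\int Q(s,s')\varphi(s')\,ds'$. This is the transition operator of a killed random walk. From any point, the walk enters $I_0$ and is then killed with probability at least $c/\ell^2$. Hence $\|\Pi^{j_0}\|_{\infty\to\infty}\le m^{-10}$ for $j_0=\lceil\ell^4\rceil$. Put
\[
\varphi_0=Q_R(t,\cdot)/\kappa,\qquad\varphi_j=\Pi^j\varphi_0,\qquad\varphi=\sum_{j<j_0}\varphi_j .
\]
Since $\kappa(\varphi-\Pi\varphi)=Q_R(t,\cdot)-\kappa\varphi_{j_0}$, the integral in the lemma equals $\mathcal E(e,\varphi)+O(m^{-5})$. We establish three properties of $\varphi$.

\emph{Size.} We have $0\le\varphi_j\le C/R$. By the symmetry of $Q$, $\int\kappa\varphi_j$ does not increase with $j$. Hence $\|\varphi_j\|_1\le C$.

\emph{Variation.} Write
\[
\kappa(s)\varphi_{j+1}(s)=\int Q(s,s+u)\varphi_j(s+u)\,du,
\]
where $Q=0$ outside $I^2$. By (R2), $\int|\lambda(s+u)-\lambda(s)|\,ds\le C|u|$. With Lemma~\ref{loss}, this shows that $s\mapsto Q(s,s+u)$ has variation at most $C/|u|$, including its jump at the boundary. In particular, the continuous function $\kappa$ has variation at most $C\ell$. The product rule and the symmetry of $Q$ give
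\[
\int\kappa\,|d\varphi_{j+1}|\le\int\Big(\int Q(s,s')\,ds\Big)|d\varphi_j|(s')+\frac{C\ell}R\le\int\kappa\,|d\varphi_j|+\frac{C\ell}R .
\]
The variation of $\varphi_0$ is $\lesssim1/R$. Hence so is the variation of $\varphi$.

\emph{Decay.} For $z>0$, induction on $j$ shows that $\varphi_j(s)\le C(j+1)/z$ whenever $|s-t|\ge(j+1)z$. Indeed, steps of length at most $z$ preserve the previous bound, and longer steps add at most $C\|\varphi_j\|_1/z$. Thus $\varphi\lesssim1/D$ outside $I_{3\xi}$.

By Cauchy--Schwarz, the part of $\varphi$ outside $I_{3\xi}$ contributes $\lesssim\|e\|_2\sqrt\xi/D$ to $\mathcal E(e,\varphi)$.

For the part inside, and for almost every $z>0$, the set $\{\varphi>z\}\cap I_{3\xi}$ is, up to a null set, a union of $n(z)$ intervals of total length $w(z)$. The coarea formula gives $\int n(z)\,dz\lesssim1/R$, and $\int w(z)\,dz\le\|\varphi\|_1\lesssim1$. By Lemma~\ref{weak}, this part contributes
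\[
\lesssim\int\big\{\sqrt{n(z)w(z)/m}+n(z)\eta^2\big\}dz\lesssim(mR)^{-1/2}+\eta^2/R.\qedhere
\]
\end{proof}

\begin{lemma}\label{expand}
The constants $A_1,A_2$ can be chosen so that the following holds. Let $r=C_1\delta$, and let $W$ be an interval within distance $O(\delta)$ of $t_*$. Then
\[
\nu_m[\psi(n,\hat y)\Delta\one_W;\ d>r]=\int_W\kappa_Re+U_r(W)+O\big(\delta^2/\ell+Y(W)\big),
\]
where
\[
Y(W)=\delta\,\nu_m\big[d^{\gamma-1}+d^{\gamma-2}\one\{n\ge1\};\ r<d\le R,\ s\in W\text{ or }t\in W\big].
\]
\end{lemma}

\begin{proof}
We must evaluate the contribution of $\psi(n,\hat y)-\psi(n,\mu)$. Within distance $o(D)$ of $t_*$ we have $|e|\le2\delta$. Records with $r<d\le R$ therefore have $\hat y\asymp d$ and $n\le C$. By Lemma~\ref{loss}, they contribute $O(Y(W))$.

For $d>R$, we first replace $\nu_m$ by $\nu$. For each dyadic length $d_0$, divide the part of $I_\xi$ that can contain the other endpoint into $O(d_0/\eta)$ cells of length at most $\eta$. Apply the second part of Lemma~\ref{block} to these cells and to $\{0\}$. Apply its first part to the two components of $I\setminus I_\xi$, for which $d_0\ge D/4$. The total cost is
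\[
\lesssim\sqrt{|W|/m}\,\big(\sqrt{\eta/R}+\sqrt{\xi/D}\big)+1/(mR).
\]
Linearizing by \eqref{lin} costs $\lesssim|W|(\eta^2/R+\|e\|_2^2/D^2)\lesssim|W|\eta^2/R$. What remains is \eqref{form} with threshold $R$ and $\varphi=\one_W$, and we bound its off-diagonal part by Lemma~\ref{off}.

Now $|W|\le C\delta$, $1/m\le\delta^3$ and $\eta_0/\sqrt D\le\delta$. The sum of these errors is therefore
\[
\lesssim\delta^2\big(\ell^{-A_1/2}+\ell^{-A_2/2}+\ell^{qA_1-A_2}\big).
\]
Choose first $A_1$ and then $A_2$ large.
\end{proof}

\begin{lemma}\label{sup}
If $q$ and $K$ are large enough, then $\Theta=\eta_0$.
\end{lemma}

\begin{proof}
Since $\hL$ is monotone and $\Lambda_0$ is Lipschitz, $e(t)^2\min(|e(t)|,D(t))\le C\|e\|_2^2$. Hence $|e(t)|D(t)\le m^{-c_1}$ on $I$, for some $c_1>0$.

Suppose that $\Theta>\eta_0$. Choose $t_*$ with $|e(t_*)|\ge\delta/2$, where $D=D(t_*)$ and $\delta=\Theta D^{-q}$. Then $D^q\ge cm^{-1/3}$ and $\delta\le2m^{-c_1}/D$. So \eqref{size} holds if $q$ is large. Put $r=C_1\delta$.

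Assume that $e(t_*)\ge\delta/2$. Apply Lemma~\ref{short} with $\delta$ in place of $\eta$. It gives a level $v$ between $\Lambda_0(t_*)+\delta/4$ and $\Lambda_0(t_*)+\delta/2$ with
\[
S_r(x(v))\le CL\delta^2(1/\ell+1/K^2).
\]
We have $x(v)\le t_*$. The interval $W=[x(v),t_*+c_0\delta/8)$ has length $\asymp\delta$, and $e\ge\delta/8$ on it. Hence $\int_W\kappa_Re\ge cL\delta^2$.

Lemma~\ref{conc}(c) gives $|U_r(W)|\le CL\delta^2K^{-3/2}$. Lemma~\ref{conc}(b), summed over $O(\log\ell)$ dyadic lengths, gives
\[
Y(W)\le C\delta^2R^\gamma\log\ell+C\ell/(m\delta)\le CL\delta^2\{K^{-3}+o(1)\}.
\]
By \eqref{kkt2} and Lemmas~\ref{short}(a) and \ref{expand}, we obtain $cL\delta^2\le CL\delta^2\{K^{-3/2}+o(1)\}$, with $c$ and $C$ independent of $K$. This is false for large $K$.

If $e(t_*)\le-\delta/2$, take $v$ between $\Lambda_0(t_*)-\delta/2$ and $\Lambda_0(t_*)-\delta/4$, and take $x'=t_*-c_0\delta/8$. The oriented integral of $\kappa_Re$ from $x(v)$ to $x'$ is again at least $cL\delta^2$, and the same contradiction follows.
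\end{proof}

\section{Proofs of Theorem~\ref{T1}, Corollary~\ref{C2} and Theorem~\ref{T3}}\label{aC}

\noindent\emph{Step 1: a local inequality.} Take $t_*=t_0$ in \ref{aB}. By Lemma~\ref{sup}, the quantities $\delta\asymp h\ell^{1/3}+\omega$, $r=C_1\delta$ and $R$ are now deterministic. Put $\varpi=h+\omega$.

Consider levels $v$ with $|v-\Lambda_0(t_0)|\le4r/c_0$. Let $\mathcal W$ be a deterministic interval centred at $t_0$, of length $O(\delta)$, that contains $x(v)$ and $\Lambda_0^{-1}(v)$ for all these levels. Write $U(x)=U_r([t_0,x))$ and
\[
H_v(x)=\int_{t_0}^x\kappa_R(t)\{v-\Lambda_0(t)\}\,dt+U(x).
\]

By Markov's inequality and \eqref{Lr}, $Y(\mathcal W)=O_P(\delta^2R^\gamma\log\ell)=o_P(L\varpi^2)$. Among clean records with $d\le r$ that meet $\mathcal W$, the positive parts of $\psi$ and the terms with $n=0$ contribute $O_P(\delta^{2+\gamma})=o_P(L\varpi^2)$ in total.

By the definition of $x(v)$, $\int_{x(v)}^{x'}\kappa_R(\hL-v)\ge0$ for every $x'$. Hence \eqref{kkt} and Lemma~\ref{expand} give, uniformly in $v$ and $x'\in\mathcal W$,
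\begin{equation}\label{local}
H_v(x')-H_v(x(v))\le T(v)-F^{\rm out}(x(v))+F^{\rm out}(x')+o_P(L\varpi^2).
\end{equation}
Here $F^{\rm out}$ is the outliers' part of $F$, and
\[
T(v)=C\nu_m[\hat y^{\gamma-1};\ n\ge1,\ d\le r,\ s<x(v)\le t].
\]
The records that can enter $T$ have total mass $O_P(\delta^3)$, so
\begin{equation}\label{Tint}
\int T(v)\,dv=O_P(\delta^{3+\gamma})=O_P(Lh^3+L\omega^3/\ell).
\end{equation}

We have $F^{\rm out}(x')\le C\epsilon\le CL\omega^2$. By Lemma~\ref{short}(c), $|F^{\rm out}(x(v))|$ has average at most $CL\omega^2$ over every interval of levels with length in $[\omega,\delta]$. That lemma applies in case (iii) because there $r\asymp m^{-1/3}=o(\zeta)$.

Each subject's contribution to $U$ is a sum of at most $2k$ fixed functions multiplied by indicators of intervals. By (E3),
\begin{equation}\label{mod}
E\sup_{|x-t_0|\le u}|U(x)|\le C\sqrt{uL/m}=CLh^2\sqrt{u/h}.
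\end{equation}
Summation over dyadic $u$ gives, for each $c>0$,
\begin{equation}\label{parab}
\sup_x\{|U(x)|-cL(x-t_0)^2\}=O_P(Lh^2).
\end{equation}

\medskip\noindent\emph{Step 2: the rate.} Suppose that $e(t_0)\ge(z+1)\varpi$ with $z>0$, so that $(z+1)\varpi\le\delta$. There is a level $v\in\Lambda_0(t_0)+(z\varpi,(z+1)\varpi)$ for which the right side of \eqref{local} is at most $O_P(L\varpi^2)$, with a bound free of $z$.

Since $x(v)\le t_0$, \eqref{parab} gives $H_v(x(v))\le O_P(Lh^2)$. On the other hand,
\[
H_v(t_0+\varpi)\ge czL\varpi^2-O_P(L\varpi^2).
\]
Thus $z\le O_P(1)$. The lower tail is symmetric, so $e(t_0)=O_P(h+\omega)$.

The argument is uniform over $\mathcal F$ and over the outliers, and it applies equally at $t_0-1/m$. This proves Theorem~\ref{T1}(b) and the rate in Theorem~\ref{T3}.

\medskip\noindent\emph{Step 3: sharpness.} Consider case (ii) with $\omega/h\to\infty$, and suppose that $e(t_0)\le\theta\omega$. By \eqref{Tint}, there is a level $v\in\Lambda_0(t_0)+(\theta\omega,2\theta\omega)$ with $T(v)=o_P(L\omega^2)$. Since $x(v)>t_0$, no outlying record straddles $x(v)$.

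Let $y_*=\hL(t_0)-\hL(t_0-1/m)$. By Step 2, $y_*=O_P(\omega)$. Lemma~\ref{loss} gives
\[
F^{\rm out}(t_0)=\epsilon\psi(1,y_*)\le-cL\omega^2(y_*/\omega)^{\gamma-1}.
\]
By \eqref{parab}, $\sup_xH_v(x)\le CL\theta^2\omega^2+O_P(Lh^2)$. Taking $x'=t_0$ in \eqref{local} yields
\[
\min(1,\omega/y_*)\le(y_*/\omega)^{\gamma-1}\le C\theta^2+o_P(1).
\]
The limiting upper probability of this event tends to zero with $\theta$. This proves Theorem~\ref{T1}(c).

\medskip\noindent\emph{Step 4: removal of the singular term.} From now on, let $\omega=o(h)$, so that $\delta\asymp h\ell^{1/3}$. By \eqref{mod}, $\sup_{\mathcal W}|U|=O_P(Lh^2\ell^{1/6})$.

Every interval of levels of length $h$ contains a level at which the right side of \eqref{local} is at most $O_P(Lh^2)$, uniformly over such intervals. For these levels, the choice $x'=\Lambda_0^{-1}(v)$ gives $|x(v)-\Lambda_0^{-1}(v)|=O_P(h\ell^{1/12})$. By monotonicity, with probability tending to one,
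\[
|e(t)|\le h\ell^{1/10}\qquad\text{for }|t-t_0|\le3r .
\]

Put $r'=h\ell^{1/9}$, and consider levels within $O(h)$ of $\Lambda_0(t_0)$. The records in $T(v)$ with $d>r'$ now have $\hat y\ge cr'$. They contribute
\[
O_P(r'^{\,\gamma-1}\delta^3)=O_P(Lh^3/r')=o_P(Lh^2)
\]
to $T(v)$. The records with $d\le r'$ contribute $O_P(r'^{\,3+\gamma})=o_P(Lh^3)$ to $\int T(v)\,dv$.

Fix $z\in\mathbb R$. Average over intervals of levels of length $\theta_mh$, where $\theta_m\to0$ slowly. This gives random levels $v^-\le\Lambda_0(t_0)+zh\le v^+$, both equal to $\Lambda_0(t_0)+zh+o(h)$, such that
\begin{equation}\label{near}
H_{v^\pm}(x(v^\pm))\ge\sup_{\mathcal W}H_{v^\pm}-o_P(Lh^2).
\end{equation}
Together with \eqref{parab}, this shows that $x(v^\pm)-t_0=O_P(h)$.

\medskip\noindent\emph{Step 5: the limit law.} Assume that $\lambda$ is continuous at $t_0$, and put $\lambda_0=\lambda(t_0)$. In case (iii), define $\mathcal J_m$ and $\mathcal K_m$ with the threshold $\zeta$ in place of $m^{-1/3}$.

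By Lemma~\ref{loss} and \eqref{Lr}, $\mathcal J_m\asymp\mathcal K_m\asymp L$. For the lower bound on $\mathcal K_m$, use the term $l=k$ and the count $n=1$. Multiplying the threshold by a factor between $\ell^{-C}$ and $\ell^C$ changes these quantities by $O(L\log\ell/\ell)=o(L)$.

Replacing $t_0$ by any $t\in\mathcal W$ also changes them by $o(L)$. Indeed, the true mean of an interval of given length changes by a factor $1+o(1)$, uniformly in the length, and the design density is Lipschitz. The cross terms $E[\psi_l\psi_{l+1}\mid\tau]$ are uniformly bounded, because $|\psi|\le C(1+n/d)$ and $EZ^2<\infty$. They are also equicontinuous away from zero lengths. In particular, $\kappa_R/\mathcal J_m\to1$ uniformly on $\mathcal W$.

Pass to a subsequence along which $\mathcal J_m/L\to\bar\kappa$ and $\mathcal K_m/L\to\sigma^2$. Consider the process $u\mapsto U(t_0+hu)/(Lh^2)$ on a compact set. Its covariance converges to that of $\sigma\mathbb B$, since subjects with two inspections in the window contribute $O(h\ell)$. Its increments have variance at most $C|u-u'|$. The fourth moments of the subjects' envelopes sum to at most $Cmh^5/r^2\to0$. By (E3), the process converges to $\sigma\mathbb B$. Hence
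\[
\frac{H_{v^\pm}(t_0+hu)}{Lh^2}\ \Rightarrow\ \sigma\mathbb B(u)+\bar\kappa\,(zu-\lambda_0u^2/2).
\]

The limit has a unique maximizer \cite{KP}. By Brownian scaling, this maximizer has the law of $z/\lambda_0+\{2\sigma/(\bar\kappa\lambda_0)\}^{2/3}\mathbb C$, which is continuous. By \eqref{near} and (E4), $(x(v^\pm)-t_0)/h$ converges to that law. Since $\hL(t_0)\ge v$ if and only if $x(v)\le t_0$, and $\mathbb C$ is symmetric,
\[
P(e(t_0)\ge zh)\to P\big((4\lambda_0\sigma^2/\bar\kappa^2)^{1/3}\,\mathbb C\ge z\big).
\]
Every subsequence has a further subsequence of this kind. Therefore
\[
\Big(\frac{m\mathcal J_m^2}{4\lambda_0\mathcal K_m}\Big)^{1/3}e(t_0)\xrightarrow{\ d\ }\mathbb C ,
\]
which proves Theorem~\ref{T1}(a).

\medskip\noindent\emph{Step 6: the constants.} Isolating the count $n=1$ gives $J(\mu)=\mu^{\gamma-1}+O(1)$ and $E\psi(N,\mu)^2=\mu^{2\gamma-1}+O(1)$.

Suppose that $\gamma\to0$. Then $L\to\infty$, so the cross terms and the records longer than any fixed length are negligible. Counting short records on both sides of $t_0$ gives
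\[
\mathcal J_m\sim\frac{2g(t_0,t_0)}{\lambda_0}\int_{m^{-1/3}}^1u^{\gamma-1}du,\qquad
\mathcal K_m\sim\frac{2g(t_0,t_0)}{\lambda_0}\int_{m^{-1/3}}^1u^{2\gamma-1}du .
\]
With $m^{-\gamma/3}=e^{-2x_m}$, the square of the first integral divided by the second is
\[
\frac2\gamma\cdot\frac{1-e^{-2x_m}}{1+e^{-2x_m}}=\frac\ell3\cdot\frac{\tanh x_m}{x_m}.
\]
The right side is also the value at $\gamma=0$. If $\gamma$ is bounded away from zero, then both the efficiency and $\tanh(x_m)/x_m$ are $O(1/\ell)$. Corollary~\ref{C2} follows by taking subsequences.

In case (iii), $J(\mu)=1/\mu$ and $E\psi(N,\mu)^2=1/\mu+\operatorname{Var}Z$. Both integrals are replaced by $\log(1/\zeta)\sim(1-3\beta)\ell/3$. This completes the proof of Theorem~\ref{T3}.\qed

\section{Proof of Theorem~\ref{T4}}\label{aD}

We use the least favourable contamination device of \cite{Huber,CGR}. For $\beta<1/3$, we apply it only to subjects with a short record near $t_0$.

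Let $\Lambda_0$ be the linear function in the statement, and put
\[
\Lambda_1(t)=\Lambda_0(t)+(\delta-c_1|t-t_0|)_+,\qquad\delta=c_2r_m .
\]
For a small constant $c_1$ and large $m$, we have $\Lambda_1\in\mathcal F$. Let $W$ be the support of the perturbation, so that $|W|\asymp\delta$. Let $P_0,P_1$ be the corresponding laws of one subject.

Put $z=m^{\beta-1/3}$ if $\beta<1/3$, and $z=1$ otherwise. Let $E$ be the event that the subject has a record of length at most $z$ with an endpoint in $W$. This event depends only on the inspection times, and its probability is at most $C\delta z$. Given the inspection times, a Poisson coupling shows that the two laws of the counts differ by at most $C\delta$ in total variation. Hence
\[
\pi:=(P_1-P_0)_+(E)=(P_0-P_1)_+(E)\le C\delta^2z .
\]

For $j=0,1$, define
\[
P_j'=\frac{P_j+\one_E\,(P_{1-j}-P_j)_+}{1+\pi}.
\]
A sample from $P_j'$ is a sample from $P_j$ with outliers whose expected number is at most $m\pi$. For small $c_2$ and large $m$, $m\pi\le o_m/10$. The sample therefore obeys the outlier bound with probability at least $0.9$.

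The measures $P_0'$ and $P_1'$ agree on $E$. If $z=1$, they agree everywhere. If $\beta<1/3$, condition on the frailty and the inspection times. The squared Hellinger distance between the conditional Poisson laws is at most $Z\sum(\Delta\Lambda_1-\Delta\Lambda_0)^2/\Delta\Lambda_0$, where the sum is over the subject's records. Integrating over the complement of $E$ gives
\[
m\,d_H^2(P_0',P_1')\le Cm\delta^3\{1+\log(1/z)\}\le Cc_2^3+o(1),
\]
with $C$ independent of $\beta$.

For small $c_2$, the two sample laws are thus within $0.2$ in total variation. Under one of them, any estimator errs by at least $\delta/2$ with probability at least $0.4$. Conditionally on the outlier bound being obeyed, this probability is at least $0.3$.\qed

\end{document}
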